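# On the coercivity condition in the mean-field limit: uniqueness of equilibria for nonconvex attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coercivity condition for learning interaction kernels was formulated with the limit of many particles in mind, but its proof at nonlinear equilibria treats one number $N$ of particles at a time. We study this limit for a class of potentials containing $(a+|x|^\theta)^\gamma$ for all $\theta\in(0,2]$ and $\gamma\in(0,1]$. Our main result is that the mean-field equation has exactly one stationary density up to translation, in every dimension and at every temperature. The potential need be neither convex nor radial, and the power laws $|x|^\sigma$ with $0<\sigma<1$ are included. We deduce that coercivity holds with a constant and a time horizon independent of $N$ on finite-dimensional hypothesis spaces of moderate growth. On the whole space $L^2(\rho)$, coercivity holds in the limit when $\theta\gamma<1$. It fails in the limit when $1<\theta\gamma<2$, although it holds there for every finite $N$.

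## 1 Introduction

We are concerned with learning the interaction in the particle system

$$dX_i^t=-\frac1N\sum_{j\ne i}\nabla\Phi(X_i^t-X_j^t)\,dt+dB_i^t,\qquad i=1,\dots,N,\tag{1.1}$$

where $N\ge3$, the $B_i$ are independent Brownian motions in $\mathbb R^d$, and $\Phi$ is even. Its mean-field limit is

$$\partial_t\mu=\tfrac12\Delta\mu+\nabla\cdot(\mu\,\nabla\Phi*\mu).\tag{1.2}$$

Write $\mathbf r_{ij}=X_i-X_j$. Let $p_t^N$ be the density of $(\mathbf r^t_{12},\mathbf r^t_{13})$, let $\bar p^N_T$ be its average over $t\in[0,T]$, and let $p^N_\infty$ be its stationary counterpart. The learning theory of [4, 14, 15] rests on a coercivity condition. We use the form given in [12, 13], where $p=\bar p_T^N$.

**Definition 1.1 (Coercivity condition).** Let $p$ be a symmetric probability density on $\mathbb R^d\times\mathbb R^d$ with marginal $\rho$. For $h:[0,\infty)\to\mathbb R$, put $K_h(x)=h(|x|)x/|x|$ and

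$$I(h;p)=\iint\langle K_h(u),K_h(v)\rangle\,p(u,v)\,du\,dv,\qquad \|h\|_p^2=\int h(|u|)^2\rho(u)\,du .$$

We write $h\in L^2(\rho)$ if $\|h\|_p<\infty$, and we identify functions that agree almost everywhere. The coercivity condition holds on a finite-dimensional space $\mathcal H\subset L^2(\rho)$ if

$$c_{\mathcal H}(p):=\inf_{0\neq h\in\mathcal H}I(h;p)/\|h\|_p^2>0 .$$

It holds on an infinite-dimensional space if it holds on each finite-dimensional subspace.

This form was chosen because it is the part of the Fisher information that governs identifiability as $N\to\infty$ [13, Proposition 2.1 and Remark 2.3]. The remaining part has relative size $1/N$; see also [25]. Li and Lu [12] proved the condition for each $N$, at equilibrium and, on suitable spaces of bounded functions, for large $T$. Their basic examples are the members with $\theta\gamma>1$ of the family

$$\Phi_0(x)=(a+|x|^\theta)^\gamma-a^\gamma,\qquad a\ge0,\quad\theta\in(0,2],\quad\gamma\in(0,1].\tag{1.3}$$

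Their constant and their time horizon both depend on $N$.

In the limit, the problem becomes a deconvolution by a solution of (1.2). Lang and Lu [10] describe the identifiable functions abstractly, and deconvolution estimators require hypotheses on the zeros of the Fourier transform of the stationary density [1]. One therefore needs to classify the stationary densities and locate these zeros. We do so for the following class. Negative definite functions are recalled in the Appendix.

**Definition 1.2.** A potential $\Phi$ is *admissible* if $\Phi(x)/\log|x|\to\infty$ as $|x|\to\infty$, and

$$\Phi(x)=\int_0^1\Upsilon(tx)\,\frac{dt}t<\infty\qquad\text{for a negative definite function }\Upsilon.\tag{1.4}$$

Condition (1.4) says that the virial $\Upsilon=\langle x,\nabla\Phi\rangle$ is negative definite, and it implies that $\Phi$ is too. Every potential (1.3) is admissible (Lemma A.2), as is $\|x\|_{\ell^q}^\sigma$ for $0<\sigma\le q\le2$. The class is closed under sums and positive multiples, so the temperature is unrestricted.

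We prove the following.

1. For admissible $\Phi$, equation (1.2) has a unique stationary density up to translation, and its Fourier transform has no real zeros (Theorem 2.1). Solutions that dissipate the free energy converge to it (Corollary 3.5).
2. The total time that $p_t^N$ spends away from equilibrium is bounded independently of $N$ (Theorem 3.1).
3. On spaces of moderate growth, coercivity holds with a constant and a time horizon independent of $N$ (Theorems 4.1 and 5.1).
4. For (1.3), coercivity on all of $L^2(\rho)$ holds in the limit if $\theta\gamma<1$ or $\theta\gamma=2$, and fails if $1<\theta\gamma<2$ (Theorem 4.1). The failure extends to all nonquadratic radial potentials of superlinear polynomial growth (Theorem 4.2).

The constants in 2 and 3 are not explicit, and statement 4 leaves the case $\theta\gamma=1$ open.

Uniqueness for convex $\Phi$ comes from displacement convexity [19], and uniform convexity gives estimates uniform in $N$ [16]. Neither applies when $\theta\gamma<1$. The interaction energy is also concave along linear interpolations, so ordinary convexity does not help. With nonlinear diffusion $\Delta\mu^m$, uniqueness is known for attractive radial potentials when $m\ge2$, while it can fail when $1<m<2$ [6]; singular Riesz potentials are treated in [5].

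For $\Phi=|x|^\sigma$, the stationary problem is the integral form of the Gelfand equation $(-\Delta)^{(d+\sigma)/2}u=e^u$. Lanz and Lenzmann [11] proved uniqueness for $0<\sigma<1$ in dimension one. To our knowledge, this range was open in dimensions $d\ge2$.

Our proof uses the positive definite kernel $\mu_*(u-v)\mu(u+v)$ built from two stationary densities. The comparison it yields is the inequality of Ginibre [8], in the form given by Messager, Miracle-Solé and Pfister [20]. Miyao [22] has analogues for Schrödinger operators. In lattice systems, such comparisons identify the Gibbs states at temperatures where the energy has no jump [20, 23]. The new point here is that the virial identity fixes one negative definite observable at *every* stationary density. This forces equality in the comparison, with no exceptional temperature and no minimality assumption.

Section 2 proves uniqueness, and Section 3 treats convergence. Sections 4 and 5 treat coercivity at and away from equilibrium. The Appendix collects the facts we use about negative definite functions.

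## 2 Uniqueness of the stationary density

From now on $\Phi$ is admissible unless stated otherwise. Write $\hat m(k)=\int e^{i\langle k,x\rangle}m(dx)$. Let $\mathcal M_R$ be the weakly compact set of probability measures with $\int\Phi\,dm\le R$, and let $\mathcal M=\bigcup_R\mathcal M_R$. By (A.2), $\mathcal M$ consists of the probability measures for which $\Phi*m$ is finite. For $m\in\mathcal M$, define

$$\mathcal Gm=e^{-2\Phi*m}\Big/\int e^{-2\Phi*m}.$$

Equation (1.2) reads $\partial_t\mu=\frac12\nabla\cdot\big(\mathcal G\mu\,\nabla(\mu/\mathcal G\mu)\big)$. A *stationary density* is a solution $\mu\in\mathcal M$ of $\mu=\mathcal G\mu$.

**Theorem 2.1 (Uniqueness).** *Let $d\ge1$ and let $\Phi$ be admissible. There is an even density $\mu_*$ whose translates are exactly the stationary densities. It satisfies $\mu_*\le Ce^{-\Phi}$, it is radial if $\Phi$ is radial, and*

$$\hat\mu_*(k)>0\qquad\text{for every }k\in\mathbb R^d .$$

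We prepare the proof with three lemmas. The first two use only the negative definiteness and the growth of $\Phi$.

**Lemma 2.2.** *For $m\in\mathcal M_R$, the function $W_m=\Phi*m-\int\Phi\,dm$ satisfies*

$$|W_m-\Phi|\le2\sqrt{R\Phi}\le\tfrac12\Phi+2R,\qquad C_R^{-1}e^{-3\Phi}\le\mathcal Gm\le C_Re^{-\Phi}.\tag{2.1}$$

*The map $\mathcal G$ is continuous from $\mathcal M_R$, with the weak topology, to $L^1$.*

*Proof.* Integrating (A.2) in $y$ gives the first bound, and the second follows. For fixed $x$, the continuous function $y\mapsto\Phi(x-y)-\Phi(y)$ is $O(1+\sqrt{\Phi(y)})$, so it is uniformly integrable over $\mathcal M_R$. Thus $m\mapsto W_m(x)$ is weakly continuous on $\mathcal M_R$. Dominated convergence completes the proof. ∎

**Lemma 2.3 (Comparison).** *Let $m,m'\in\mathcal M$ satisfy $|\hat m'|\le\hat m$. Let $X\sim\mathcal Gm$ and $Y\sim\mathcal Gm'$ be independent, and put $U=(Y+X)/2$, $V=(Y-X)/2$. Then the density of $(U,V)$ is a positive definite kernel. In particular,*

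$$\mathbb E[f(U)f(V)]\ge0\tag{2.2}$$

*for real continuous $f$ of polynomial growth, and $|\widehat{\mathcal Gm'}|\le\widehat{\mathcal Gm}$.*

*Proof.* The density of $(U,V)$ is proportional to $\exp[-2\Phi*m(u-v)-2\Phi*m'(u+v)]$. Replace $\Phi$ by the approximation $\Phi_n=\int(1-\cos\langle k,\cdot\rangle)\,\nu_n(dk)$ of (A.1). Write $\hat m'(k)=|\hat m'(k)|e^{2i\beta_k}$ and $\alpha_k(u)=\langle k,u\rangle-\beta_k$. Up to an additive constant, the exponent is the integral against $2\nu_n$ of

$$\begin{aligned}&\hat m(k)\cos(\alpha_k(u)-\alpha_k(v))+|\hat m'(k)|\cos(\alpha_k(u)+\alpha_k(v))\\&\quad=(\hat m+|\hat m'|)(k)\cos\alpha_k(u)\cos\alpha_k(v)+(\hat m-|\hat m'|)(k)\sin\alpha_k(u)\sin\alpha_k(v).\end{aligned}$$

Both coefficients are nonnegative, so this kernel is positive definite. Integration, exponentiation and the limit $n\to\infty$ preserve that property. This gives (2.2) for compactly supported $f$, and then in general by (2.1).

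Since $\hat m$ is real, $m$ and $\mathcal Gm$ are even. For $f(u)=\sin(\langle k,u\rangle-\beta)$, we therefore have

$$2\,\mathbb E[f(U)f(V)]=\widehat{\mathcal Gm}(k)-\operatorname{Re}\big(e^{-2i\beta}\widehat{\mathcal Gm'}(k)\big).\tag{2.3}$$

Optimizing over $\beta$ proves the last assertion. ∎

By the Lévy–Khintchine formula,

$$\Upsilon(x)=\langle x,Qx\rangle+\int(1-\cos\langle k,x\rangle)\,\lambda(dk),$$

with a matrix $Q\ge0$ and a symmetric measure $\lambda$ on $\mathbb R^d\setminus\{0\}$.

**Lemma 2.4 (Virial identity).** *Every stationary density $\mu$ satisfies*

$$2\operatorname{tr}(Q\operatorname{Cov}\mu)+\int(1-|\hat\mu|^2)\,d\lambda=\iint\Upsilon(x-y)\mu(x)\mu(y)\,dx\,dy=d.\tag{2.4}$$

*Proof.* The first equality is Tonelli's theorem. For the second, we first check the regularity needed to integrate by parts.

Let $\kappa(s)=\int_0^s(1-\cos t)\,dt/t$, which is comparable to $\log(1+s^2)$. Then

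$$\Phi(x)=\tfrac12\langle x,Qx\rangle+\int\kappa(\langle k,x\rangle)\,\lambda(dk).$$

Finiteness at the coordinate vectors gives $\int\log(1+|k|^2)\,d\lambda<\infty$; in particular, $\Phi$ is continuous. For $r\ge1$,

$$\int_{|x|\le r}|k|\,|\kappa'(\langle k,x\rangle)|\,dx\le2(2r)^{d-1}\kappa(r|k|)\le Cr^{d+1}\log(1+|k|^2).$$

Hence $\Phi\in W^{1,1}_{\rm loc}$, with $\int_{|x|\le r}|\nabla\Phi|\le Cr^{d+1}$ and $\langle x,\nabla\Phi\rangle=\Upsilon$ almost everywhere.

By (2.1), $\mu$ decays faster than any power, so $|\nabla\Phi|*\mu$ has polynomial growth. Thus $\nabla\mu=-2\mu\,\nabla\Phi*\mu$ also decays rapidly. Since $\nabla\Phi$ is odd,

$$d=-\int\langle x,\nabla\mu\rangle=2\iint\langle x,\nabla\Phi(x-y)\rangle\mu(x)\mu(y)=\iint\Upsilon(x-y)\mu(x)\mu(y).\qquad∎$$

**Proof of Theorem 2.1.**

*Step 1: a stationary density that dominates all others.* Let $m_0=\delta_0$ and $m_{n+1}=\mathcal Gm_n$. Since $|\hat m_1|\le1=\hat m_0$, Lemma 2.3 gives $|\hat m_{n+1}|\le\hat m_n$ for all $n$. Thus the functions $\hat m_n$ are nonnegative and decrease with $n$.

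To prove tightness, introduce the interaction energy and the free energy

$$\mathcal E(m,m')=\int\Phi*m\,dm',\qquad\mathcal F(m)=\int m\log m+\mathcal E(m,m).$$

Negative definiteness gives $\mathcal E(m',m')\le2\mathcal E(m,m')-\mathcal E(m,m)$. By the Gibbs variational principle, $m'=\mathcal Gm$ minimizes $\int m'\log m'+2\mathcal E(m,m')$. Together these facts give $\mathcal F(\mathcal Gm)\le\mathcal F(m)$. Applying the same principle to $\frac12\Phi(\cdot-y)$ and averaging over $y\sim m$ gives

$$\mathcal F(m)\ge\tfrac12\mathcal E(m,m)-\log\int e^{-\Phi/2}.\tag{2.5}$$

Since $\mathcal F(m_1)<\infty$, the sequence $\mathcal E(m_n,m_n)$ is bounded. Moreover $1-\hat m_n\le1-\hat m_n^2$, so (A.1) gives $\int\Phi\,dm_n\le\mathcal E(m_n,m_n)$.

Hence all $m_n$ lie in one set $\mathcal M_R$, and they converge weakly to some $\mu_*$. By Lemma 2.2, $\mu_*$ is stationary and $\mu_*\le Ce^{-\Phi}$. It inherits the stated symmetries from the $m_n$. If $\mu$ is any stationary density, then $|\hat\mu|\le\hat m_0$, and repeated use of Lemma 2.3 yields

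$$|\hat\mu|\le\hat\mu_* .\tag{2.6}$$

*Step 2: strict positivity.* Since $\hat\mu_*\ge0$, the function

$$W_{\mu_*}(x)=\lim_n\int(1-\cos\langle k,x\rangle)\,\hat\mu_*(k)\,\nu_n(dk)$$

is negative definite. By (2.1), it grows faster than $\log|x|$. Lemma A.1, applied to $2W_{\mu_*}$, gives $\hat\mu_*>0$.

*Step 3: equality in the comparison.* Fix a stationary density $\mu$, and put

$$\chi=\hat\mu/\hat\mu_*,\qquad\Gamma=\{k:|\chi(k)|=1\}.$$

By (2.6), Lemma 2.3 applies with $X\sim\mu_*$ and $Y\sim\mu$. For $e\in\mathbb R^d$, let $c_e=\mathbb E\langle e,Y\rangle$ and $f_e(u)=2\langle e,u\rangle-c_e$. Then

$$0\le\mathbb E[f_e(U)f_e(V)]=\langle e,(\operatorname{Cov}\mu-\operatorname{Cov}\mu_*)e\rangle.\tag{2.7}$$

Subtracting the identities (2.4) for $\mu$ and $\mu_*$ gives

$$2\operatorname{tr}\big(Q(\operatorname{Cov}\mu-\operatorname{Cov}\mu_*)\big)+\int(\hat\mu_*^2-|\hat\mu|^2)\,d\lambda=0 .$$

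Both terms are nonnegative, so both vanish. Therefore $\operatorname{supp}\lambda\subset\Gamma$, and (2.7) vanishes for every eigenvector $e$ of $Q$ with positive eigenvalue.

*Step 4: $\chi$ is a character.* By (2.2) and the Cauchy–Schwarz inequality,

$$\mathbb E[f(U)f(V)]=0\quad\Longrightarrow\quad\mathbb E\big[f(U)e^{i\langle l,V\rangle}\big]=0\ \text{ for all }l.\tag{2.8}$$

Let $k\in\Gamma$ and write $\chi(k)=e^{2i\beta}$. By (2.3), we may apply (2.8) to $f(u)=\sin(\langle k,u\rangle-\beta)$. With $l=2\xi+k$, this gives

$$e^{-i\beta}\hat\mu(\xi+k)\,\hat\mu_*(\xi)=e^{i\beta}\hat\mu(\xi)\,\hat\mu_*(\xi+k).$$

That is, $\chi(\xi+k)=\chi(\xi)\chi(k)$ for all $\xi$. Hence $\Gamma$ is a closed subgroup of $\mathbb R^d$, and $\chi$ is a character on it.

For an eigenvector $e$ as in Step 3, apply (2.8) to $f_e$ with $l=2\xi$. We obtain

$$-i\hat\mu_*\,\partial_e\hat\mu+i\hat\mu\,\partial_e\hat\mu_*-c_e\hat\mu\hat\mu_*=0 .$$

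Thus $\partial_e\chi=ic_e\chi$, and $\mathbb Re\subset\Gamma$.

Suppose $\Gamma\ne\mathbb R^d$. Then there is $x_0\ne0$ with $\langle k,x_0\rangle\in2\pi\mathbb Z$ for all $k\in\Gamma$. It follows that $Qx_0=0$ and that $t\mapsto\Upsilon(tx_0)$ is periodic. By (1.4), $\Phi(tx_0)=O(\log t)$, which contradicts admissibility.

Therefore $\Gamma=\mathbb R^d$ and $\chi(k)=e^{i\langle k,b\rangle}$ for some $b$. This means $\mu=\mu_*(\cdot-b)$. Conversely, every translate of $\mu_*$ is stationary. ∎

**Example 2.5.** Negative definiteness of $\Phi$ alone does not imply uniqueness. Let $g(x)=e^{-|x|^2}$ and $\Phi=n^{-4/d}|x|^2+n(1-g)$, with $n$ large. For even $m$,

$$\mathcal Gm\propto\exp(-2n^{-4/d}|x|^2+2n\,g*m),$$

and these densities lie in one set $\mathcal M_R$, with $R$ large depending on $n$. Consider two nonempty convex compact sets of even measures in $\mathcal M_R$.

- If $m$ has density at most $1/n$, then $0\le n\,g*m\le\pi^{d/2}$. Hence $\mathcal Gm\le Cn^{-2}\le1/n$.
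- If $m(|x|>\frac12)\le0.01$, put $s=\int_{|x|\le1/2}g\,dm\ge0.77$. Evenness and $1\le\cosh t\le e^{t^2/2}$ give $se^{-|x|^2}\le g*m\le se^{-|x|^2/2}+0.01$. Comparing the regions $|x|\le0.1$ and $|x|>\frac12$ gives $\mathcal Gm(|x|>\frac12)\le Cn^2e^{-n/10}\le0.01$.

Both sets are invariant, so the Schauder–Tychonoff theorem gives a stationary density in each. For large $n$, these two densities are not translates of each other.

## 3 Convergence uniformly in the number of particles

We regard configurations modulo translation, with coordinates $Y_j=X_j-X_N$ for $j<N$, and $Y_N=0$. Lebesgue measure in these coordinates is invariant under relabelling of the particles. The stationary law is

$$\pi_N=Z_N^{-1}e^{-2J},\qquad J=\frac1N\sum_{i<j}\Phi(X_i-X_j).$$

For a law $P=f\pi_N$, set

$$H_N(P)=\int f\log f\,d\pi_N,\qquad D_N(P)=\sum_{i=1}^N\int|\nabla_{X_i}\sqrt f|^2\,d\pi_N .$$

The relative positions evolve by the reversible diffusion with Dirichlet form $\frac12\sum_i\int|\nabla_{X_i}f|^2d\pi_N$. When $\nabla\Phi$ is singular, we take this as the meaning of (1.1). We use only that its laws $P_t$ remain exchangeable and satisfy the standard entropy inequality (see [2, §5.2])

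$$H_N(P_t)+2\int_0^tD_N(P_s)\,ds\le H_N(P_0).\tag{3.1}$$

Our assumption on the initial law is

$$P_0\text{ is exchangeable and }H_N(P_0)\le AN.\tag{3.2}$$

**Theorem 3.1.** *Let $\Phi$ be admissible, and let $p_*$ be the density of $(X_1-X_2,X_1-X_3)$ for independent $X_i\sim\mu_*$.*

1. *$\|p_\infty^N-p_*\|_{L^1}\to0$ as $N\to\infty$.*
2. *For all $A,\varepsilon>0$ there is $\tau<\infty$ such that, for every $N\ge3$ and every initial law satisfying (3.2),*

$$\operatorname{Leb}\{t\ge0:\|p^N_t-p^N_\infty\|_{L^1}>\varepsilon\}\le\tau .$$

The proof uses entropy and Dirichlet form bounds in the manner of [9]. Part 1 is a mean-field limit of the type studied in [21]. Three particles could be replaced by any fixed number.

**Lemma 3.2.** *There is a constant $C$, independent of $N$, such that:*

1. *$Z_N\le e^{CN}$ and $\mathbb E_{\pi_N}e^J\le e^{CN}$;*
2. *$\mathbb E_P\Phi(\mathbf r_{12})\le3(A+C)$ whenever $P$ satisfies (3.2);*
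3. *$\mathbb E_{\pi_N}e^{\Phi(\mathbf r_{12})/20}\le C$.*

*Proof.* Since $J\ge\frac12\min_i\sum_j\Phi(\mathbf r_{ij})$,

$$Z_N\le\int e^{-J}\le N\Big(\int e^{-\Phi/2}\Big)^{N-1}.$$

Restricting all $Y_j$ to the unit ball gives $Z_N\ge e^{-CN}$, which proves 1. Part 2 follows from

$$\tfrac{N-1}2\,\mathbb E_P\Phi(\mathbf r_{12})=\mathbb E_PJ\le H_N(P)+\log\mathbb E_{\pi_N}e^J .$$

For 3, put $S_i=\frac1N\sum_j\Phi(\mathbf r_{ij})$. Given the other particles, $X_1$ has density proportional to $e^{-2S_1}$. Choose $i\ge2$ to minimize $b=\frac1N\sum_{j\ge2}\Phi(\mathbf r_{ij})$. Then $b\le3J/N$, and (A.3) gives

$$\tfrac13\Phi(\mathbf r_{1i})-b\le S_1\le2\Phi(\mathbf r_{1i})+2b .$$

The conditional expectation of $e^{S_1}$ is therefore at most $Ce^{5b}$. Using Jensen's inequality twice, and then part 1,

$$\mathbb Ee^{S_1/5}\le C\,\mathbb Ee^{3J/N}\le C(\mathbb Ee^J)^{3/N}\le C'.$$

Finally, $\Phi(\mathbf r_{12})\le2S_1+2S_2$ by (A.3), and the Cauchy–Schwarz inequality gives 3. ∎

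Assumption (3.2) holds, with $A$ independent of $N$, for i.i.d. initial positions whose density $\mu_0\in\mathcal M$ has finite entropy. Indeed, $P_0$ is then a mixture of products of translates of $\mu_0$, so

$$H_N(P_0)\le(N-1)\int\mu_0\log\mu_0+2\,\mathbb EJ+\log Z_N .$$

For probability densities $q,g$ on a Euclidean space, write $D(q|g)=\int|\nabla\sqrt{q/g}|^2g$.

**Lemma 3.3.** *For every ball $B$ on which $g$ is bounded above and away from zero,*

$$\|q-g\|_{L^1}\le C_B\Big(\frac{\sup_Bg}{\inf_Bg}\,D(q|g)\Big)^{1/2}+2q(B^c)+2g(B^c).$$

*Proof.* Let $\psi=\sqrt{q/g}$, let $c$ be its $g$-average over $B$, and put $\delta^2=\int_B(\psi-c)^2g$. The Poincaré inequality on $B$ bounds $\delta$ by a multiple of the square root in the statement.

Since $c^2g(B)\le1$, the Cauchy–Schwarz inequality gives $\int_B|q-c^2g|\le2\delta$. It follows that $|c^2-1|\,g(B)\le2\delta+q(B^c)+g(B^c)$. Adding these two bounds and the masses outside $B$ proves the claim. ∎

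Fix a metric $\mathsf d(m,m')=\sum_{j\ge1}2^{-j}|\int\varphi_j\,d(m-m')|$ for weak convergence, with $\varphi_j$ continuous and $|\varphi_j|\le1$. Compactness of $\mathcal M_R$, Lemma 2.2 and Theorem 2.1 give

$$m_n\in\mathcal M_R,\quad\mathsf d(m_n,\mathcal Gm_n)\to0\quad\Longrightarrow\quad\inf_b\|\mathcal Gm_n-\mu_*(\cdot-b)\|_{L^1}\to0.\tag{3.3}$$

**Proposition 3.4.** *Suppose that, along a sequence $N\to\infty$, the laws $P^N$ satisfy (3.2) and $D_N(P^N)/N\to0$. Then the density of $(\mathbf r_{12},\mathbf r_{13})$ under $P^N$ converges to $p_*$ in $L^1$.*

*Proof.* All expectations refer to $P^N$. Let $L=\frac1{N-3}\sum_{j\ge4}\delta_{Y_j}$. By Lemma 3.2, the laws of $(Y_1,Y_2,Y_3)$ are tight, and $\mathbb P(L\notin\mathcal M_R)\le C/R$.

*Step 1: the conditional law of three particles.* Let $q$ and $g$ be the conditional densities of $(Y_1,Y_2,Y_3)$ given the other coordinates, under $P^N$ and $\pi_N$ respectively. Then

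$$g(y)\propto\exp\Big[-2\frac{N-3}N\sum_{i\le3}W_L(y_i)-\frac2N\sum_{i<j\le3}\Phi(y_i-y_j)\Big].$$

If $L\in\mathcal M_R$, the exponent differs from $-2\sum_iW_L(y_i)$ by at most $\frac CN(R+\sum_i\Phi(y_i))$. By (2.1), the following hold uniformly over $L\in\mathcal M_R$ and large $N$: the density $g$ is locally bounded away from zero, it is at most $C_Re^{-\frac12\sum_i\Phi(y_i)}$, and $\|g-(\mathcal GL)^{\otimes3}\|_{L^1}\to0$.

Exchangeability gives $\mathbb ED(q|g)\le\frac3ND_N(P^N)\to0$. Apply Lemma 3.3 on the event $L\in\mathcal M_R$ and take expectations. Let first $N$, then the radius of $B$, and then $R$ tend to infinity. This gives

$$\mathbb E\|q-(\mathcal GL)^{\otimes3}\|_{L^1}\to0.\tag{3.4}$$

*Step 2: the empirical measure is almost stationary.* Let $\tilde L=\frac1{N-1}\sum_{j<N}\delta_{Y_j}$. Then $\mathsf d(L,\tilde L)=O(1/N)$. Since $\mathcal G$ is uniformly continuous on each $\mathcal M_R$, we have $\|\mathcal GL-\mathcal G\tilde L\|_{L^1}\to0$ in probability.

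For bounded continuous $\varphi$, put $z=\int\varphi\,\mathcal GL$ and $\tilde z=\int\varphi\,\mathcal G\tilde L$. The variable $\tilde z$ is symmetric in $Y_1,\dots,Y_{N-1}$, so

$$\begin{aligned}\mathbb E\Big(\int\varphi\,d\tilde L-\tilde z\Big)^2&=\mathbb E[(\varphi(Y_1)-\tilde z)(\varphi(Y_2)-\tilde z)]+O(1/N)\\&=\mathbb E[(\varphi(Y_1)-z)(\varphi(Y_2)-z)]+o(1).\end{aligned}$$

The last expectation tends to zero by (3.4). Hence $\mathsf d(L,\mathcal GL)\to0$ in probability.

By (3.3), the $L^1$ distance from $\mathcal GL$ to the translates of $\mu_*$ tends to zero in probability. Differences of positions do not depend on the translation, so (3.4) proves the proposition. ∎

**Proof of Theorem 3.1.** Part 1 is Proposition 3.4 with $P^N=\pi_N$.

For part 2, we claim that there is $\delta>0$, independent of $N$, with the following property: if $P$ satisfies (3.2) and $D_N(P)\le\delta N$, then its density of $(\mathbf r_{12},\mathbf r_{13})$ is within $\varepsilon$ of $p^N_\infty$ in $L^1$.

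Otherwise, take counterexamples with $\delta\to0$. If $N\to\infty$ along a subsequence, Proposition 3.4 and part 1 give a contradiction. If $N$ is constant along a subsequence, the counterexamples are tight by Lemma 3.2. Lemma 3.3 then shows that they converge to $\pi_N$ in $L^1$, which is again a contradiction.

By (3.1), every $P_t$ satisfies (3.2), and the set of times with $D_N(P_t)>\delta N$ has measure at most $\tau=A/(2\delta)$. ∎

**Corollary 3.5.** *Let $(\mu_t)$ be a weakly continuous distributional solution of (1.2) such that*

$$\mathcal F(\mu_t)+2\int_0^tD(\mu_s|\mathcal G\mu_s)\,ds\le\mathcal F(\mu_0)<\infty\qquad\text{for all }t.$$

*Then suitable translates of $\mu_t$ converge weakly to $\mu_*$ as $t\to\infty$.*

*Proof.* By (2.5), $\mathcal E(\mu_t,\mu_t)$ is bounded by some $R$, so each $\mu_t$ has a translate in $\mathcal M_R$. Also, $D_s=D(\mu_s|\mathcal G\mu_s)$ is integrable on $(0,\infty)$.

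Given $t_n\to\infty$, choose $s_n\in[t_n-1,t_n]$ with $D_{s_n}\to0$. Lemma 3.3 and (3.3) show that translates of $\mu_{s_n}$ converge to $\mu_*$. For a test function $\varphi$, the equation gives

$$\Big|\int\varphi\,(\mu_{t_n}-\mu_{s_n})\Big|\le\|\nabla\varphi\|_\infty\int_{s_n}^{t_n}\sqrt{D_s}\,ds\to0 .$$

Thus the same translates of $\mu_{t_n}$ converge weakly to $\mu_*$. ∎

## 4 Coercivity at equilibrium

The marginal of $p_*$ is $\rho_*=\mu_**\mu_*$. Conditioning on $X_1$ gives

$$I(h;p_*)=\int|K_h*\mu_*|^2\mu_*,\qquad h\in L^2(\rho_*).\tag{4.1}$$

**Theorem 4.1 (Coercivity in the limit).**

1. *Let $\Phi$ be admissible, and let $\mathcal H$ be a finite-dimensional space of functions bounded by polynomials. Then*
$$\inf_{N\ge3}c_{\mathcal H}(p^N_\infty)>0,\qquad\lim_{N\to\infty}c_{\mathcal H}(p^N_\infty)=c_{\mathcal H}(p_*).$$
2. *Let $\Phi=\Phi_0$ with $\theta\gamma<1$ or $\theta\gamma=2$. Then $p_*$ satisfies the coercivity condition on all of $L^2(\rho_*)$.*
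3. *Let $\Phi=\Phi_0$ with $1<\theta\gamma<2$. There is an infinite-dimensional space of smooth functions, square integrable for $p_*$ and for every $p^N_\infty$, whose nonzero elements satisfy*
$$I(h;p_*)=0,\qquad\lim_{N\to\infty}I(h;p^N_\infty)/\|h\|^2_{p_\infty^N}=0 .$$

Part 3 is an instance of the following rigidity statement, which does not assume admissibility. Its mechanism, that light tails force complex zeros, is known from the study of incomplete location families [18].

**Theorem 4.2.** *Let $\Phi$ be continuous, radial and of polynomial growth, with $\Phi(x)\ge c|x|^q-C$ for some $c>0$ and $q>1$. Let $\mu$ be a radial stationary density. Unless $\Phi=c_0+c_1|x|^2$, there is an infinite-dimensional space of smooth functions $h$, each of at most exponential growth, with $K_h*\mu=0$.*

*Proof.* The stationary equation gives $\mu\le Ce^{-c'|x|^q}$. Hence the characteristic function $\varphi(z)=\hat\mu(ze_1)$ is entire of finite order.

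Suppose first that $\varphi$ has finitely many zeros. Marcinkiewicz's theorem [17] states that an entire function of finite order greater than $2$ is not a characteristic function if the exponent of convergence of its zeros is smaller than its order. Thus $\varphi$ has order at most $2$. It is even, real on $\mathbb R$, and tends to zero at $\pm\infty$. Hadamard's factorization therefore gives $\varphi(z)=P(z^2)e^{-bz^2}$ with a polynomial $P$ and $b>0$. It follows that

$$\mu(x)=\tilde P(|x|^2)e^{-|x|^2/4b}$$

for another polynomial $\tilde P$.

Now $\Phi*\mu$ extends to an entire function. Since $\mu\propto e^{-2\Phi*\mu}$, the polynomial $\tilde P$ has no complex zero and is constant. So $\mu$ is Gaussian and $\Phi*\mu=|x|^2/8b+\text{const}$. Gaussian convolution is injective on functions of polynomial growth, so $\Phi=c_0+|x|^2/8b$.

In every other case, $\varphi$ has infinitely many zeros. For each zero $z$, define the radial function

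$$\Psi_z(x)=\int_{S^{d-1}}e^{iz\langle\omega,x\rangle}\,d\omega .$$

Then $\Psi_z*\mu=\varphi(z)\Psi_z=0$. Its radial derivative $h_z$ has at most exponential growth, and $K_{h_z}*\mu=\nabla\Psi_z*\mu=0$. Since $z\neq0$ and $\Delta\Psi_z=-z^2\Psi_z$, the functions $h_z$ with distinct values of $z^2$ are linearly independent. Their real and imaginary parts span the required space. ∎

**Proof of Theorem 4.1.** Suppose that $h(|x|)^4\le Ce^{\Phi(x)/20}$. Lemma 3.2 gives uniform integrability, so Theorem 3.1 yields

$$I(h;p_\infty^N)\to I(h;p_*),\qquad\|h\|_{p^N_\infty}\to\|h\|_{p_*}<\infty.\tag{4.2}$$

When $\theta\gamma>1$, this applies to functions of exponential growth. Part 3 therefore follows from Theorem 4.2 and (4.1).

*Part 1.* The limits (4.2) hold on $\mathcal H$. As $\mathcal H$ is finite-dimensional, it suffices to show that $I(h;p^N_\infty)>0$ for each $N$ and that $I(h;p_*)>0$, whenever $h\ne0$.

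For finite $N$ we condition on the other particles, as in [12]. Given $\mathbf r_{14},\dots,\mathbf r_{1N}$, the density of $(\mathbf r_{12},\mathbf r_{13})$ is proportional to $\zeta(u)\zeta(v)e^{-2\Phi(u-v)/N}$, where $0<\zeta\le e^{-2\Phi/N}$. The conditional value of $I$ is a positive multiple of

$$\int|\widehat{\zeta K_h}(k)|^2\,\widehat{e^{-2\Phi/N}}(k)\,dk ,$$

which is positive by Lemma A.1.

Next suppose $I(h;p_*)=0$, so that $K_h*\mu_*=0$. The function $\hat\mu_*$ is smooth and positive. Hence every $\psi$ with $\hat\psi\in C_c^\infty$ is the convolution of $\mu_*$ with a Schwartz function, and so $K_h*\psi=0$. Such $\psi$ are dense in the Schwartz space, and therefore $h=0$.

*Part 2.* Let $h\in L^2(\rho_*)$ satisfy $K_h*\mu_*=0$ almost everywhere, and put $\sigma=\theta\gamma$.

If $\sigma=2$, then $\mu_*\propto e^{-2|x|^2}$ and $\rho_*\propto e^{-|x|^2}$. The Laplace transform of $K_he^{-2|x|^2}$ converges everywhere and vanishes, so $h=0$. This linear case is already contained in [13].

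Let $\sigma<1$ and $w(x)=e^{\frac32|x|^\sigma}$. This weight is submultiplicative and satisfies $\sum_nn^{-2}\log w(nx)<\infty$. For such weights, the Beurling–Domar form of Wiener's theorem [7] states that the translates of $f\in L^1(w\,dx)$ span a dense subspace whenever $\hat f$ has no real zero.

By (2.1), as $|x|\to\infty$,

$$\mu_*(x)=e^{-(2+o(1))|x|^\sigma},\qquad\rho_*(x)\ge\int_{|y|\le1}\mu_*(x-y)\mu_*(y)\,dy=e^{-(2+o(1))|x|^\sigma}.$$

Thus $\mu_*\in L^1(w\,dx)$, and $K_h/w\in L^1$ by the Cauchy–Schwarz inequality. For $\psi\in C_c$ we then have $|K_h|*|\psi|\le Cw$, and Fubini's theorem gives $(K_h*\psi)*\mu_*=0$.

Each component of $K_h*\psi$ is therefore a bounded functional on $L^1(w\,dx)$ that annihilates all translates of $\mu_*$. Since $\hat\mu_*>0$, it vanishes. As $\psi$ is arbitrary, $h=0$. ∎

**Remark 4.3.** (i) In Theorem 4.2, adding $\operatorname{Re}\Psi_z$ to $\Phi$ does not change the drift $-\nabla\Phi*\mu$. The law of the entire stationary mean-field process therefore does not determine the kernel in $L^2(\rho)$.

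(ii) Convexity does not prevent bounded null functions. For $d=1$ and $\Phi=x^4$, there is a stationary density proportional to $e^{-2x^4-12sx^2}$, with $s$ chosen to equal its second moment. Its Fourier transform has only real zeros [24]. Theorem 4.2 then gives null functions $h(r)=\sin zr$.

## 5 Coercivity away from equilibrium

We now show that one observation time suffices for systems of every size.

**Theorem 5.1 (Coercivity uniformly in $N$).** *Let $\Phi$ be admissible and let $A>0$. Let $\mathcal H$ be a finite-dimensional space of locally bounded functions on $[0,\infty)$ with $h(|x|)^2=o(\Phi(x))$ as $|x|\to\infty$. There are $c>0$ and $T_0<\infty$, depending only on $d,\Phi,A$ and $\mathcal H$, such that*

$$\frac1T\int_0^T\mathbb E\Big[h(|\mathbf r^t_{12}|)h(|\mathbf r^t_{13}|)\frac{\langle\mathbf r^t_{12},\mathbf r^t_{13}\rangle}{|\mathbf r^t_{12}||\mathbf r^t_{13}|}\Big]dt\ \ge\ \frac cT\int_0^T\mathbb E\big[h(|\mathbf r^t_{12}|)^2\big]dt$$

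*for all $h\in\mathcal H$, all $N\ge3$, all $T\ge T_0$ and all initial laws satisfying (3.2).*

**Remark 5.2.** Every finite-dimensional space of bounded functions is allowed. For (1.3) with $\theta\gamma<2$, the space may also contain the true force $\partial_r\Phi_0$, provided that it is bounded near the origin.

*Proof.* Negative definite functions grow at most quadratically, so Theorem 4.1 applies to $\mathcal H$. Put $c_*=\inf_Nc_{\mathcal H}(p^N_\infty)>0$, and normalize $h\in\mathcal H$ by $\|h\|_{p_*}=1$. By (4.2), $\|h\|^2_{p^N_\infty}\ge c_1>0$, uniformly in $h$ and $N$.

For each $\eta>0$ there is $C_\eta$ such that $h(|x|)^2\le C_\eta+\eta\Phi(x)$ for all normalized $h$. By (3.1) and Lemma 3.2, $\mathbb E\Phi(\mathbf r^t_{12})$ is bounded uniformly in $t$ and $N$, and the same holds at equilibrium. Consequently,

$$\big|I(h;\bar p^N_T)-I(h;p^N_\infty)\big|+\big|\|h\|^2_{\bar p^N_T}-\|h\|^2_{p^N_\infty}\big|\le2C_\eta\|\bar p^N_T-p^N_\infty\|_{L^1}+C\eta .$$

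Theorem 3.1 gives $\|\bar p_T^N-p_\infty^N\|_{L^1}\le\varepsilon+2\tau/T$, with $\tau$ independent of $N$. Choose $\eta$, then $\varepsilon$, and then $T_0$, so that the right-hand side of the display is at most $c_*c_1/2$ for $T\ge T_0$. Since $c_*\le1$,

$$I(h;\bar p^N_T)-\frac{c_*}2\|h\|^2_{\bar p^N_T}\ \ge\ \frac{c_*}2\|h\|^2_{p^N_\infty}-\frac{c_*c_1}2\ \ge\ 0 .$$

The theorem follows with $c=c_*/2$. ∎

## A Negative definite functions

In this paper, a *negative definite function* is a continuous even function $\Psi:\mathbb R^d\to\mathbb R$ with $\Psi(0)=0$ such that $\sum c_ic_j\Psi(x_i-x_j)\le0$ whenever $\sum c_i=0$. We refer to [3] for the following standard facts.

By the theorems of Schoenberg and Bochner, $e^{-t\Psi}$ is the Fourier transform of a symmetric probability measure for every $t>0$. Hence there are finite symmetric measures $\nu_n$ with

$$\Psi_n:=n(1-e^{-\Psi/n})=\int(1-\cos\langle k,\cdot\rangle)\,\nu_n(dk)\ \uparrow\ \Psi .\tag{A.1}$$

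The kernel $\Psi(x)+\Psi(y)-\Psi(x-y)$ is positive definite. The Cauchy–Schwarz inequality therefore gives

$$|\Psi(x-y)-\Psi(x)-\Psi(y)|\le2\sqrt{\Psi(x)\Psi(y)},\tag{A.2}$$

and in particular

$$\tfrac12\Psi(x)-\Psi(y)\le\Psi(x-y)\le2\Psi(x)+2\Psi(y).\tag{A.3}$$

Finally, $b\circ\Psi$ is negative definite if $b$ is continuous on $[0,\infty)$, $b(0)=0$, and $b'$ is completely monotone.

**Lemma A.1.** *If $\Psi$ is negative definite and $\Psi(x)/\log|x|\to\infty$, then the Fourier transform of $e^{-\Psi}$ is strictly positive.*

*Proof.* The transform $g_t$ of $e^{-t\Psi}$ is continuous, nonnegative and integrable. It satisfies $g_t(0)>0$ and $g_{s+t}=(2\pi)^{-d}g_s*g_t$. The open sets $O_t=\{g_t>0\}$ thus contain the origin and satisfy $O_s+O_t\subset O_{s+t}$. So they increase with $t$ and exhaust $\mathbb R^d$.

If $g_1(k)=0$, then $g_t(k)=0$ for all $t\le1$. Since $t\mapsto g_t(k)$ is analytic for $\operatorname{Re}t>0$, it vanishes for all $t$. This contradicts $\bigcup_tO_t=\mathbb R^d$. ∎

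**Lemma A.2.** *Every potential (1.3) is admissible.*

*Proof.* We have $\langle x,\nabla\Phi_0\rangle=\theta\gamma\,b(|x|^\theta)$, where $b(s)=s(a+s)^{\gamma-1}$ and $b(0)=0$. The derivative

$$b'(s)=\gamma(a+s)^{\gamma-1}+a(1-\gamma)(a+s)^{\gamma-2}$$

is completely monotone, and $|x|^\theta$ is negative definite. This proves (1.4). The growth condition holds because $\Phi_0(x)\sim|x|^{\theta\gamma}$. ∎

## References

1. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, S.-Y. Zhou. Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. *Probab. Theory Related Fields*, 2025.
2. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. C. Berg, G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.
4. M. Bongini, M. Fornasier, M. Hansen, M. Maggioni. Inferring interaction rules from observations of evolutive systems I: the variational approach. arXiv:1602.00342.
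5. V. Calvez, J. A. Carrillo, F. Hoffmann. Uniqueness of stationary states for singular Keller–Segel type models. arXiv:1905.07788.
6. M. G. Delgadino, X. Yan, Y. Yao. Uniqueness and non-uniqueness of steady states of aggregation-diffusion equations. arXiv:1908.09782.
7. Y. Domar. Harmonic analysis based on certain commutative Banach algebras. *Acta Math.* 96, 1956.
8. J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.
9. M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* 118, 1988.
10. Q. Lang, F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. *Found. Data Sci.* 5, 2023.
11. F. P. Lanz, E. Lenzmann. Existence and uniqueness for the fractional Gelfand equation in $\mathbb R$. Preprint, 2025.
12. Z. Li, F. Lu. On the coercivity condition in the learning of interacting particle systems. arXiv:2011.10480.
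13. Z. Li, F. Lu, M. Maggioni, S. Tang, C. Zhang. On the identifiability of interaction functions in systems of interacting particles. arXiv:1912.11965.
14. F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. arXiv:2007.15174.
15. F. Lu, M. Zhong, S. Tang, M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. *Proc. Natl. Acad. Sci. USA* 116, 2019.
16. F. Malrieu. Convergence to equilibrium for granular media equations and their Euler schemes. *Ann. Appl. Probab.* 13, 2003.
17. J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.
18. L. Mattner. Some incomplete but boundedly complete location families. *Ann. Statist.* 21, 1993.
19. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
20. A. Messager, S. Miracle-Solé, C. Pfister. Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model. *Comm. Math. Phys.* 58, 1978.
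21. J. Messer, H. Spohn. Statistical mechanics of the isothermal Lane–Emden equation. *J. Stat. Phys.* 29, 1982.
22. T. Miyao. Correlation inequalities for Schrödinger operators. arXiv:1608.00648.
23. C.-E. Pfister. Translation invariant equilibrium states of ferromagnetic abelian lattice systems. *Comm. Math. Phys.* 86, 1982.
24. G. Pólya. Über trigonometrische Integrale mit nur reellen Nullstellen. *J. Reine Angew. Math.* 158, 1927.
25. X. Wang, I. Seroussi, F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
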